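\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Wc}{\tilde{W}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Resolution Limit of Community Detection from\\ Label-Blind Coarse Measurements of a Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

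\begin{abstract}
We study how coarse the measurements of a graph can be before its communities are lost. The $n$ nodes of a stochastic block model, with known parameters and a fixed number $K\geq3$ of communities, are pooled into groups of size $r$ without regard to their labels. Both $r$ and $n/r$ grow polynomially in $n$, and only the edge counts between and within groups are observed. For the symmetric model we determine, at every edge density and apart from one critical boundary, when the compositions of the groups can be estimated with an error that is small relative to their spread. For fixed edge probabilities in $(0,1)$ there is a sharp threshold $r_*=c\sqrt{n\log n}$, with an explicit $c$, if $K$ does not divide $2r$. If $K$ divides $2r$, the condition is $r=o(\sqrt n)$. When the fixed parameters admit a matching geometric graph without communities, $r_*$ is also the sharp threshold for telling the two models apart. For general block models with fixed parameters, exact recovery depends on Diophantine properties of the expected degrees. For almost every connectivity matrix its limit is $r=n^{(K-1)/(2K-3)+o(1)}$. All positive results are attained in polynomial time, and all negative results hold for every estimator.
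\end{abstract}

\section{Introduction}
Community detection looks for groups of nodes that connect to the rest of a graph in the same way. Its theory is well developed when every edge is visible \citep{abbe2015}. In many applications, however, single nodes cannot be resolved. An electrode records a bundle of neurons, and a regional table reports the total number of contacts between two districts. The analyst then sees a small weighted graph, each of whose nodes stands for many nodes of the true one.

\citet{gdd2021} gave this situation a model. A graph on $n$ nodes is drawn from the stochastic block model (SBM), its nodes are pooled into $m$ coarse nodes (c-nodes) of size $r$, and the number of edges between each pair of c-nodes is recorded. The goal is to recover the \emph{profile} of each c-node, that is, the number of its members in each community. They obtained sufficient conditions for recovery when every c-node is split exactly evenly among the communities it meets. Under that assumption their error bound improves as $r$ grows. They left open the removal of the assumption, the use of the full edge weights, and the design of matching algorithms.

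An even split requires measurements that are already aligned with the communities. We consider an instrument that knows nothing about them, and ask how fine its resolution must be. The difficulty is then of a different kind. In the symmetric SBM the coarse graph reveals the cloud of profiles only up to a rotation. As $r$ grows, the central limit theorem makes this cloud round, and the directions that correspond to communities fade. We find the point at which they disappear. It is set by the fact that profiles are vectors of \emph{integers}.

\textbf{Contributions}: Throughout, $K\geq3$ is fixed, the parameters are known, the pools are independent of the graph and its labels, and $m$ and $r$ are polynomially related.
\begin{itemize}
\item For the symmetric SBM we give necessary and sufficient conditions for consistent recovery of the profiles, at every density and apart from one critical boundary (Theorem~\ref{thm:main}). For fixed edge probabilities the limit is an explicit multiple of $\sqrt{n\log n}$, unless $K$ divides $2r$, in which case it drops to order $\sqrt n$.
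\item For fixed edge probabilities that admit a matching geometric graph, the same multiple of $\sqrt{n\log n}$ is the sharp threshold for deciding whether the fine graph has communities or is geometric (Theorem~\ref{thm:test}).
\item For the general SBM with fixed, nondegenerate parameters, we characterize exact recovery up to logarithmic factors by the shortest vector of a lattice (Theorem~\ref{thm:general}). For almost every connectivity matrix the limit is $n^{(K-1)/(2K-3)+o(1)}$, which is $n^{2/3+o(1)}$ for three communities.
\end{itemize}

\textbf{Related Work}: The closest work is that of \citet{gdd2021}. We keep their graph model, measurement and target, and replace their constraints on the profiles by the distribution that blind pooling produces. Recently, \citet{dw2026a,dw2026b} obtained spectral guarantees and exact recovery thresholds for aggregated relational data. There only one side of the adjacency matrix is pooled, and the target is the label of each fine node. To our knowledge, no resolution limit was known for blind two-sided pooling. The limits found here concern all estimators, and are unrelated to the resolution limit of modularity \citep{fortunato2007}.

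The coarse graph is a mixed membership model. The rotation in such models is usually fixed by pure nodes \citep{mao2017} or by higher moments \citep{anandkumar2014,rohe2023}, as in independent component analysis \citep{comon1994}. Blind pooling leaves no pure nodes, and the higher cumulants vanish as $r$ grows. We use third moments in the range $r=o(m)$. Beyond it we borrow two ideas from the theory of lattices. Short dual vectors detect a noisy lattice \citep{aharonov2005}, and enough Gaussian noise erases it \citep{micciancio2007}; see \citet{bruna2021} for a related statistical problem. Our converse also uses the Lindeberg method \citep{chatterjee2006} and a signed kernel in the manner of \citet{lou2024}. Decoding several integers from one accurate real number, as in Theorem~\ref{thm:general}, is the principle of real interference alignment \citep{motahari2014}.

\section{Model}\label{sec:model}
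Let $W\sim\mathrm{SSBM}(n,K,p,q)$. The $n$ nodes receive independent uniform labels in $[K]$, recorded in the assignment matrix $P\in\{0,1\}^{K\times n}$. Distinct nodes are joined independently, with probability $p$ if their labels agree and $q$ otherwise. For a measurement matrix $B\in\{0,1\}^{m\times n}$, the observed coarse graph and the unknown profile matrix are
\begin{equation}
\Wc=BWB^\top,\qquad \Phi=BP^\top .
\end{equation}

\begin{definition}
The matrix $B$ is ``blind'' if it is independent of $(P,W)$ and its rows have disjoint supports of a common size $r$.
\end{definition}

All blind matrices define the same statistical problem. The rows $\phi_i$ of $\Phi$ are i.i.d.\ multinomial vectors with $r$ trials. Unmeasured nodes play no role, so we take $n=mr$.

\begin{assumption}\label{ass}
The matrix $B$ is blind, $K\geq3$ is fixed, $m\to\infty$, and $m^{c_0}\leq r\leq m^{1/c_0}$ for a constant $c_0>0$. The parameters of the fine graph are known.
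\end{assumption}

Unless stated otherwise, $p\neq q$ lie in $[0,1]$ and may depend on $m$.

\begin{definition}
The loss of an estimator $\hat\Phi=\hat\Phi(\Wc)$ is
\[
\ell=\frac1{mr}\min_\Pi\|\hat\Phi\Pi-\Phi\|_F^2,
\]
where $\Pi$ ranges over the $K\times K$ permutation matrices. The estimator is ``consistent'' if $\ell\to0$ in probability, and ``exact'' if $\Prob(\ell=0)\to1$.
\end{definition}

Guessing $r/K$ for every entry gives $\ell\to1-1/K$. Consistency therefore means explaining almost all of the variation among the profiles.

Put $a=r/K$, $d=K-1$ and $H=\{x\in\R^K:\one\cdot x=0\}$. The standardized profiles
\[
x_i=(\phi_i-a\one)/\sqrt a\in H
\]
have mean zero and identity covariance on $H$. They form the rows of a matrix $X$. We also write
\begin{equation}
\Delta=p-q,\qquad \bar p=q+\frac{\Delta}{K},\qquad v=\frac{p(1-p)+d\,q(1-q)}{K},\qquad \tau^2=\frac{K^2v}{\Delta^2}.
\end{equation}

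\begin{lemma}\label{lem:stat}
Let $S(N_1,N_2,\theta)=\Bin(N_1+\theta,p)*\Bin(N_2-\theta,q)$. Given the labels, the entries $\Wc_{ij}$, $i\leq j$, are independent, with
\[
\Wc_{ij}\sim S\Big(\frac{r^2}K,\frac{dr^2}K,\;a\,x_i\cdot x_j\Big)\quad(i<j),\qquad
\frac{\Wc_{ii}}2\sim S\Big(\frac{r^2}{2K}-\frac r2,\frac{dr^2}{2K},\;\frac{a|x_i|^2}2\Big).
\]
In particular, the law of $\Wc$ depends on the labels only through $XX^\top$. For $i\neq j$, the variable $Y_{ij}=(\Wc_{ij}-r^2\bar p)/(a\Delta)$ has conditional mean $x_i\cdot x_j$, and its conditional variance differs from $\tau^2$ by at most $\tau^2|x_i\cdot x_j|/r$.
\end{lemma}
The proofs of all statements are in the supplementary materials.

\section{Recovery under Blind Measurements}

\subsection{Main Results}
Two quantities govern the problem:
\begin{equation}
\lambda=\frac{m(p-q)^2}{v}\in(0,\infty],\qquad \Gamma=\frac{4\pi^2(K-1)\,r}{\lambda\log m}.
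\end{equation}
The first is the signal-to-noise ratio of one c-node. The second compares the noise in a profile with the spacing of the integers.

\begin{theorem}\label{thm:main}
Let $W\sim\mathrm{SSBM}(n,K,p,q)$ be measured under Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] A consistent polynomial-time estimator exists if $\lambda\to\infty$ and either
\begin{enumerate}
\item[(i)] $r/m\to0$, or
\item[(ii)] $K\nmid 2r$ and $\limsup\Gamma<1$.
\end{enumerate}
\item[(b)] No estimator is consistent if any one of the following holds:
\begin{enumerate}
\item[(i)] $\liminf\lambda<\infty$;
\item[(ii)] $\liminf r/m>0$ and $K\mid 2r$;
\item[(iii)] $\liminf r/m>0$ and $\liminf\Gamma>1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

After passing to subsequences, the only case left undecided has $\Gamma\to1$. For dense graphs the theorem takes the following form.

\begin{corollary}\label{cor:dense}
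Under Assumption~\ref{ass}, fix distinct $p,q\in(0,1)$ and $\varepsilon>0$, and let
\begin{equation}
r_*=\frac{|p-q|}{2\pi}\sqrt{\frac{n\log n}{2(K-1)v}} .
\end{equation}
If $K\nmid2r$, consistent recovery is possible for $r\leq(1-\varepsilon)r_*$ and impossible for $r\geq(1+\varepsilon)r_*$. If $K\mid2r$, it is possible if and only if $r=o(\sqrt n)$.
\end{corollary}

\begin{remark}\label{rem:plurality}
When $\lambda\to\infty$, consistent recovery is possible if and only if all but $o_\Prob(m)$ of the c-nodes can be assigned to their most represented community, up to relabelling. So the same limits apply to clustering the c-nodes.
\end{remark}

We draw three observations from these results.

1. Under blind pooling, a large coverage size destroys the communities. This happens even when $\lambda$ is polynomially large, so that $X$ is known accurately up to a rotation.

2. One extra node per pool can decide the outcome. For $K=3$, fixed $p,q$ and $r$ of order $\sqrt n$, recovery is impossible if $r$ is a multiple of $3$ and possible otherwise.

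3. The gain of $\sqrt{\log n}$ requires density. Let $p=\alpha f(n)$ and $q=\beta f(n)$ with constants $\alpha\neq\beta$ and $f(n)\log n\to0$. Then recovery is possible if and only if $mf(n)\to\infty$ and $r=o(\sqrt n)$.

Beyond $r_*$, even the existence of communities is hidden. Let $w_k=e_k-\one/K\in H$. In the SSBM, give a node with label $k$ the position $y=\sqrt K w_k$. These positions are the vertices of a regular simplex in the sphere $\{y\in H:|y|^2=d\}$, and nodes at $y,y'$ are joined with probability
\begin{equation}\label{eq:link}
\bar p+(\Delta/K)\,y\cdot y'.
\end{equation}
The \emph{matching geometric graph} uses the same rule with i.i.d.\ positions that are uniform on the whole sphere. It has no communities. It is well defined when $q-(K-2)\Delta/K\in[0,1]$.

\begin{theorem}\label{thm:test}
Under Assumption~\ref{ass}, fix $\varepsilon>0$ and distinct $p,q\in(0,1)$ for which the matching geometric graph is defined. If $r\leq(1-\varepsilon)r_*$, a polynomial-time test distinguishes the coarse graphs of the two models with error probability tending to zero. If $r\geq(1+\varepsilon)r_*$, the total variation distance between their laws tends to zero.
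\end{theorem}

No divisibility condition appears here. Table~\ref{tab} collects these results and those of Sec.~\ref{sec:general}.

\begin{table}[ht]
\centering\small
\caption{Limits on the coverage size $r$ under Assumption~\ref{ass}.}\label{tab}
\begin{tabular}{lll}
\textbf{Fine graph} & \textbf{Task} & \textbf{Limit}\\ \hline
SSBM, fixed $p,q$, $K\nmid2r$ & consistent recovery & $(1+o(1))r_*$\\
SSBM, fixed $p,q$, $K\mid2r$ & consistent recovery & $r=o(\sqrt n)$\\
SSBM, $1/m\ll f(n)\ll1/\log n$ & consistent recovery & $r=o(\sqrt n)$\\
SSBM or matching geometric graph, fixed $p,q$ & testing & $(1+o(1))r_*$\\
General SBM, almost every fixed $Q$ & exact recovery & $n^{(K-1)/(2K-3)+o(1)}$\\
General SBM, fixed, rational and nondegenerate & exact recovery & $n^{1/2+o(1)}$
\end{tabular}
\end{table}

\subsection{Proof Techniques}

\subsubsection{Stage one: Embedding the c-nodes}
A spectral step on most of the c-nodes, followed by a regression for the rest, gives points $z_i\approx Rx_i$ for an unknown isometry $R$. Since $x_{ik}=w_k\cdot x_i$, it remains to find the $K$ vectors $Rw_k$.

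\subsubsection{Stage two: Finding the community directions}
The profiles have skewness of order $r^{-1/2}$ along the $w_k$, which $m$ samples detect when $r=o(m)$. They also lie on a lattice, so their characteristic function has peaks at $\pm2\pi\sqrt a\,w_k$. Noise damps these peaks to height $m^{-\Gamma/2}$, while the sampling error is $m^{-1/2}$. This explains the condition $\Gamma<1$. The peaks at $w_k$ and $-w_k$ have phases $e^{\mp2\pi\ii r/K}$, which differ exactly when $K\nmid2r$.

\subsubsection{Stage three: Erasing the lattice}
For the converse we replace the multinomial law by a discrete Gaussian, and the edge noise by Gaussian noise. The main step is to replace the discrete Gaussian by a continuous one. Doing this one row at a time costs about $m^{-\Gamma/2}$ per row, which would only cover $\Gamma>2$. We instead reveal a noisy copy $T=X+sG$ of the profiles, where $G$ is coupled to the noise of the graph. The rows of $T$ are independent, so their costs add in squares. The coupling also makes the graph nearly insensitive to any one row of $G$ once $T$ is known. This gains the missing factor $m^{-1/2}$.

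\subsection{Stronger recovery when the expected degrees differ}\label{sec:general}
Now let the labels have a fixed distribution $\rho$ with positive entries, and let $Q\in(0,1)^{K\times K}$ be a fixed symmetric matrix of edge probabilities. Put
\[
h=h_0=Q\rho,\qquad \Omega=\operatorname{diag}(\rho)-\rho\rho^\top,\qquad h_{l+1}=Q\Omega h_l .
\]
The vector $h$ lists the normalized expected degrees of the communities. We call $(\rho,Q)$ \emph{nondegenerate} if $\one,h_0,\dots,h_{K-2}$ span $\R^K$. This rules out the rotational symmetry behind Theorem~\ref{thm:main}, and we ask instead for exact recovery. With $A=\Z^K\cap H$, define
\begin{equation}
\|z\|_*^2=m\Big((h\cdot z)^2+\frac{|z|^2}{r}\Big),\qquad D=\min_{z\in A\setminus\{0\}}\|z\|_*^2 .
\end{equation}

\begin{theorem}\label{thm:general}
Let the general SBM with fixed $(\rho,Q)$ be measured under Assumption~\ref{ass}.
\begin{enumerate}
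\item[(a)] If $(\rho,Q)$ is nondegenerate, there is a constant $C_0$ such that exact recovery is possible in polynomial time whenever $D\geq(\log m)^{C_0}$.
\item[(b)] If $\liminf D<\infty$, no estimator is exact.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:general}
In the setting of Theorem~\ref{thm:general}, let $\alpha_K=(K-1)/(2K-3)$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $Q$, exact recovery is impossible if $r\geq\varepsilon n^{\alpha_K}$. For each $\rho$ and Lebesgue-almost every $Q$, it is possible in polynomial time if $r\leq n^{\alpha_K-\varepsilon}$.
\item[(b)] If $\rho$ and $Q$ are rational, exact recovery is impossible for $r\geq\varepsilon\sqrt n$. For every nondegenerate pair it is possible in polynomial time if $r\leq n^{1/2-\varepsilon}$.
\end{enumerate}
\end{corollary}

The degree of a c-node determines $h\cdot\phi_i$ to within about $m^{-1/2}$. For a typical $h$, this one real number identifies the integer vector $\phi_i$ among polynomially many candidates.

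\section{Conclusion and Future Work}
We found how coarse a blind measurement can be before the communities of a symmetric block model are lost, and the corresponding exponent for exact recovery in almost every dense general block model. The critical case $\Gamma\to1$ remains open. So do unequal coverage sizes, a growing number of communities, and unknown parameters. The last question matters most for Theorem~\ref{thm:general}, whose estimator needs $h$ to high precision.

\begin{thebibliography}{99}\small
\bibitem[Abbe and Sandon(2015)]{abbe2015} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.
\bibitem[Aharonov and Regev(2005)]{aharonov2005} D.~Aharonov and O.~Regev. Lattice problems in NP $\cap$ coNP. \emph{J. ACM}, 52, 2005.
\bibitem[Anandkumar et~al.(2014)]{anandkumar2014} A.~Anandkumar, R.~Ge, D.~Hsu, and S.~Kakade. A tensor approach to learning mixed membership community models. \emph{JMLR}, 15, 2014.
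\bibitem[Bandeira and van Handel(2016)]{bvh2016} A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.
\bibitem[Bhattacharya and Ranga Rao(1976)]{br1976} R.~Bhattacharya and R.~Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem[Bruna et~al.(2021)]{bruna2021} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[Chatterjee(2006)]{chatterjee2006} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34, 2006.
\bibitem[Comon(1994)]{comon1994} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36, 1994.
\bibitem[Conway and Sloane(1999)]{conway1999} J.~Conway and N.~Sloane. \emph{Sphere Packings, Lattices and Groups}. Springer, third edition, 1999.
\bibitem[Davison and Ward(2026a)]{dw2026a} A.~Davison and O.~G. Ward. Community detection from aggregated relational data: Identifiability and spectral recovery. arXiv:2610.03937, 2026.
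\bibitem[Davison and Ward(2026b)]{dw2026b} A.~Davison and O.~G. Ward. Information-theoretic limits of exact community recovery from aggregated relational data. arXiv:2612.10942, 2026.
\bibitem[Fortunato and Barth\'elemy(2007)]{fortunato2007} S.~Fortunato and M.~Barth\'elemy. Resolution limit in community detection. \emph{PNAS}, 104, 2007.
\bibitem[Ghoroghchian et~al.(2021)]{gdd2021} N.~Ghoroghchian, G.~Dasarathy, and S.~C. Draper. Graph community detection from coarse measurements: Recovery conditions for the coarsened weighted stochastic block model. \emph{AISTATS}, 2021. arXiv:2102.13135.
\bibitem[Lou et~al.(2024)]{lou2024} M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
\bibitem[Mao et~al.(2017)]{mao2017} X.~Mao, P.~Sarkar, and D.~Chakrabarti. On mixed memberships and symmetric nonnegative matrix factorizations. \emph{ICML}, 2017.
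\bibitem[Micciancio and Regev(2007)]{micciancio2007} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37, 2007.
\bibitem[Motahari et~al.(2014)]{motahari2014} A.~Motahari, S.~Oveis-Gharan, M.~Maddah-Ali, and A.~Khandani. Real interference alignment: Exploiting the potential of single antenna systems. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
\bibitem[Rohe and Zeng(2023)]{rohe2023} K.~Rohe and M.~Zeng. Vintage factor analysis with Varimax performs statistical inference. \emph{J. R. Stat. Soc. B}, 85, 2023.
\end{thebibliography}

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Preliminaries}
We write $L=\log m$. The notation $\tO$ hides powers of $L$, and a quantity is \emph{negligible} if it is smaller than every power of $1/m$. Constants $c,C$ may depend on all fixed parameters. We use two standard facts about the Hellinger distance $\Hel$ and the total variation (TV) distance of product laws. If the values of $\Hel^2$ for the factors sum to $o(1)$, then TV tends to zero. If their sum is bounded and the largest tends to zero, then TV stays bounded away from one.

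In the symmetric model we may assume $p>q$, by passing to the complement graph. Put $\omega_i=1+|x_i|$. By Bernstein's inequality, $\omega_i$ has bounded moments and exceeds $L$ with negligible probability. Also $X^\top X/m\to I_H$ in probability. From $Kv\geq p(1-p)+q(1-q)\geq\Delta(1-\Delta)$ and $|w_1|^2=d/K$ we get
\begin{equation}\label{eq:basic}
\frac1\Delta\leq1+\tau^2,\qquad \frac{\tau^2}m=\frac{K^2}\lambda,\qquad 2\pi^2a|w_1|^2\,\frac{\tau^2}{m}=\frac{\Gamma L}2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stat}}
Between c-nodes $i\neq j$ there are $r^2$ pairs of nodes, of which $\phi_i\cdot\phi_j=r^2/K+a\,x_i\cdot x_j$ have equal labels. Inside c-node $i$ there are $\binom r2$ pairs, of which $(|\phi_i|^2-r)/2$ have equal labels. Different entries count disjoint sets of pairs. This gives the laws and the mean. With $\theta=a\,x_i\cdot x_j$, the variance of $\Wc_{ij}$ is $r^2v+\theta\,(p(1-p)-q(1-q))$, and $|p(1-p)-q(1-q)|\leq Kv$. \qed

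\subsection{The profile lattice}
The lattice $A=\Z^K\cap H$ has covolume $\sqrt K$. Its dual $A^*$ is the projection of $\Z^K$ onto $H$, and the shortest nonzero vectors of $A^*$ are the $2K$ vectors $\pm w_k$ \citep[Ch.~4]{conway1999}. The $x_i$ lie in
\[
\Lambda=\{(\phi-a\one)/\sqrt a:\ \phi\in\Z^K,\ \one\cdot\phi=r\},
\]
a coset of $A/\sqrt a$. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I_H)$. We use three laws on $H$: the law $\mu$ of $x_i$, the discrete Gaussian $\mu_\circ\propto\varphi_1$ on $\Lambda$, and $\mathcal N=N(0,I_H)$.

\begin{lemma}\label{lem:poisson}
Let $f$ be a fixed polynomial on $H$. Uniformly in $x_0\in H$ and $\sigma^2a\geq1$,
\[
\frac{\sqrt K}{a^{d/2}}\sum_{x\in\Lambda}f\Big(\frac{x-x_0}\sigma\Big)\varphi_\sigma(x-x_0)=\int f\varphi_1+O\Big((\sigma^2a)^{\deg f}e^{-2\pi^2\sigma^2a|w_1|^2}\Big).
\]
\end{lemma}
\begin{proof}
Poisson summation turns the left side into a sum over $w\in A^*$. The term $w=0$ is $\int f\varphi_1$. Any other term has modulus at most $C(1+\sigma\sqrt a|w|)^{\deg f}e^{-2\pi^2\sigma^2a|w|^2}$. After the stated error is factored out, these terms have a bounded sum.
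\end{proof}

\begin{lemma}\label{lem:kl}
$\KL(\mu\|\mu_\circ)=O(1/r)$.
\end{lemma}
\begin{proof}
We have $\KL(\mu\|\mu_\circ)=-\mathrm{Ent}(\mu)+\frac d2+\log\sum_{x\in\Lambda}e^{-|x|^2/2}$. By Lemma~\ref{lem:poisson}, the last term is $\frac d2\log(2\pi a)-\frac12\log K+O(e^{-cr})$. The entropy is $r\log K-\log r!+K\,\E\log N!$ with $N\sim\Bin(r,1/K)$. The event $N<a/2$ is exponentially unlikely. Outside it, apply Stirling's formula and expand to fourth order around $a$. The third and fourth central moments of $N$ are $O(r)$ and $O(r^2)$, and the corresponding derivatives are $O(r^{-2})$ and $O(r^{-3})$. Hence
\[
\E\log N!=a\log a-a+\tfrac12\log(2\pi a)+\tfrac{d}{2K}+O(1/r).
\]
Therefore $\mathrm{Ent}(\mu)=\frac d2\log(2\pi a)-\frac12\log K+\frac d2+O(1/r)$.
\end{proof}

\subsection{A local expansion for the edge counts}
Let $\varphi$ be the standard normal density on $\R$. Let $V$ lie between two positive powers of $m$, and put $\kappa=V^{-1/2}$. For $\epsilon_2,\epsilon_3=\tO(\kappa)$, say that a law $f$ on $\Z$ has \emph{type} $(c_1,V,\epsilon_2,\epsilon_3)$ if the following holds. With $y=\kappa(k-c_1)$, the mass of $\{|y|>L\}$ is negligible, and uniformly for $|y|\leq L$,
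\begin{equation}\label{eq:type}
f(k)=\kappa\Big[\varphi(y)+\frac{\epsilon_2}2\varphi''(y)-\frac{\epsilon_3}6\varphi'''(y)+\tO(\kappa^2)\varphi(y)+\tO(\kappa^3)\Big].
\end{equation}
For example, $N(c_1,V)$ rounded to the nearest integer has type $(c_1,V,0,0)$.

\begin{lemma}\label{lem:local}
(a) A sum of independent Bernoulli variables with mean $c_1$, variance $(1+\epsilon_2)V$ and third cumulant $\epsilon_3V^{3/2}$, where $\epsilon_2=\tO(\kappa)$, has $\epsilon_3=O(\kappa)$ and type $(c_1,V,\epsilon_2,\epsilon_3)$.

(b) Laws of types $(c_1,V,\epsilon_2,\epsilon_3)$ and $(c_1,V,\epsilon_2',\epsilon_3')$ satisfy
\[
\Hel^2\leq C|\epsilon_2-\epsilon_2'|^2+C|\epsilon_3-\epsilon_3'|^2+\tO(\kappa^3).
\]
\end{lemma}
\begin{proof}
(a) The tail bound is Bernstein's inequality. Let $\hat f(t)$ be the characteristic function of $y$. Since $|1-p+pe^{\ii u}|^2=1-4p(1-p)\sin^2(u/2)$, we have $|\hat f(t)|\leq e^{-ct^2}$ for $|t|\leq\pi/\kappa$. Near $u=0$, the derivatives of orders $2$ to $5$ of $\log(1-p+pe^{\ii u})$ are $O(p(1-p))$. So $\epsilon_3=O(\kappa)$, and for $|t|\leq L$,
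\[
\log\hat f(t)=-(1+\epsilon_2)\frac{t^2}2+\epsilon_3\frac{(\ii t)^3}6+\epsilon_4\frac{t^4}{24}+\tO(\kappa^3),\qquad\epsilon_4=O(\kappa^2).
\]
Thus $\hat f(t)=e^{-t^2/2}[1+\epsilon_2(\ii t)^2/2+\epsilon_3(\ii t)^3/6+E(t)+\tO(\kappa^3)]$, where $E$ is a polynomial of degree at most $6$ with coefficients $\tO(\kappa^2)$. Fourier inversion gives \eqref{eq:type}.

(b) Take $C'$ large. Where $\varphi(y)\geq\kappa^3L^{C'}$, we have $f\geq\kappa\varphi(y)/2$. There we use $(\sqrt f-\sqrt{f'})^2\leq(f-f')^2/f$ and sum over at most $3L/\kappa$ points, which gives the bound. The remaining points have mass $\tO(\kappa^3)$ under both laws.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}

\subsection{The embedding}\label{app:embed}
Assume $\lambda\to\infty$, so that $\tau^2=o(m)$. Fix a small $\eta>0$ and split $[m]$ into $\mathcal I$ and $\mathcal J$, with $|\mathcal I|=\lfloor\eta m\rfloor$ and $|\mathcal J|=m'$. Set $Y_{ii}=0$. Let the columns of $U\in\R^{\mathcal J\times d}$ be the top $d$ orthonormal eigenvectors of $Y_{\mathcal{JJ}}$. For $j\in\mathcal J$, let $z_j$ be the projection of $\sqrt{m'}\,U_{j\cdot}$ onto the ball of radius $L$. Define
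\[
z_i=\frac1{m'}\sum_{j\in\mathcal J}Y_{ij}z_j\quad(i\in\mathcal I),\qquad
M=\frac1{m'}\sum_{j\in\mathcal J}z_jx_j^\top,\qquad
\Sigma=\frac{\tau^2}{m'^2}\sum_{j\in\mathcal J}z_jz_j^\top .
\]
The matrix $\Sigma$ is observable. Let $\mathcal F$ be generated by $Y_{\mathcal{JJ}}$ and the labels in $\mathcal J$.

\begin{lemma}\label{lem:embed}
On an $\mathcal F$-measurable event of probability $1-o(1)$, there is an $\mathcal F$-measurable isometry $R:H\to\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] $M=R+o(1)$ and $\Sigma=(\tau^2/m')(I+o(1))$.
\item[(ii)] Given $\mathcal F$, the vectors $z_i=Mx_i+\xi_i$, $i\in\mathcal I$, are i.i.d. Given also the labels in c-node $i$, the noise $\xi_i$ is a sum of independent centered vectors of norm $\tO(1/r)$. Its covariance $\Sigma_i$ satisfies $|u^\top(\Sigma_i-\Sigma)u|\leq C(L\omega_i/r)\,u^\top\Sigma u$ for all $u$.
\item[(iii)] $\sum_{i\leq m}|z_i-Rx_i|^2=o_\Prob(m)$.
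\end{enumerate}
\end{lemma}
\begin{proof}
Condition on labels in $\mathcal J$ with all $\omega_j\leq L$ and $X_{\mathcal J}^\top X_{\mathcal J}/m'=I_H+o(1)$. Each $N_{ij}=Y_{ij}-x_i\cdot x_j$, $i\neq j$, is a sum of independent centered terms bounded by $b=1/(a\Delta)$, and $b=o(m/r)$ by \eqref{eq:basic}. Within $\mathcal J$, its variance is at most $2\tau^2$. Bernstein's inequality gives $|N_{ij}|\leq\sigma_*:=C(\tau L+bL^2)$ outside a negligible event. Truncating at this level changes the means negligibly.

A symmetric $m'\times m'$ matrix with independent centered entries, bounded by $2\sigma_*$ and of variance at most $2\tau^2$, has norm $O(\tau\sqrt m+\sigma_*\sqrt L)$ with probability $1-o(1)$ \citep[Cor.~3.12 and Rem.~3.13]{bvh2016}. This bound is $o(m)$. The missing diagonal has norm at most $L^2$, so $\|Y_{\mathcal{JJ}}-X_{\mathcal J}X_{\mathcal J}^\top\|=o(m)$.

The Davis--Kahan theorem now gives $R$ with $\sum_j|\sqrt{m'}U_{j\cdot}-Rx_j|^2=o(m)$. Projection onto a ball that contains $Rx_j$ does not increase the error. This proves (i), and (iii) for $\mathcal J$. Part (ii) follows from Lemma~\ref{lem:stat}, since the summands of $\xi_i$ have norm at most $bL/m'$. It gives $\E[|\xi_i|^2\mid\mathcal F]=o(1)$, and hence (iii) for $\mathcal I$.
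\end{proof}

Suppose that we find $\hat w_k=Rw_k+o_\Prob(1)$, $k\in[K]$, up to order. By (iii), the estimator $\hat\Phi_{ik}=a+\sqrt a\,\hat w_k\cdot z_i$ is then consistent.

We find these vectors by a \emph{greedy rule}, applied to a function $F$ on a finite set. The rule picks $K$ points in turn. Each maximizes $F$ among the points at angle at least $\pi/4$ from all earlier picks, and is rescaled to length $|w_1|$. The $Rw_k$ meet at obtuse angles. So the rule succeeds if $F$ comes within $o(1)$ of its maximum near each of the $K$ directions $Rw_k$, and only near them. Below we condition on $\mathcal F$.

\subsection{Case (i): third moments}
Let $F(u)=\sqrt a\,|\mathcal I|^{-1}\sum_{i\in\mathcal I}(u\cdot z_i)^3$ on a $1/L$-net of the unit sphere. Third cumulants add, so $\E(t\cdot x_i)^3=a^{-1/2}\sum_kt_k^3$ for $t\in H$. Moreover,
\[
\E(u\cdot z_i)^3=\E(u\cdot Mx_i)^3+3\,\E\big[(u\cdot Mx_i)\,u^\top(\Sigma_i-\Sigma)u\big]+\E(u\cdot\xi_i)^3 .
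\]
The last two terms are $\tO(1/r)$ by Lemma~\ref{lem:embed}(ii). The $z_i$ have bounded sixth moments by Rosenthal's inequality. Hence, uniformly in $u$,
\[
F(u)=\sum_k(R^\top u)_k^3+o(1)+O_\Prob\big(\sqrt{r/m}\big).
\]
At a critical point of $\sum_kt_k^3$ on the unit sphere of $H$, the coordinates take two values. If $j$ of them are positive, the function equals $(K-2j)/\sqrt{jK(K-j)}$. This is largest exactly at $j=1$, that is, at the points $w_k/|w_k|$. So the greedy rule succeeds when $r/m\to0$.

\subsection{Case (ii): the characteristic function}\label{app:fourier}
For $t\in H$ let $\chi(t)=\E e^{\ii t\cdot x_i}=\big(K^{-1}\sum_ke^{\ii t_k/\sqrt a}\big)^r$, and put $\zeta=e^{-2\pi\ii r/K}$. We use three properties of $\chi$.
\begin{itemize}
\item $\chi(t\pm2\pi\sqrt a\,w_k)=\zeta^{\pm1}\chi(t)$, because $\sqrt a\,w_k\cdot x_i=\phi_{ik}-r/K$.
\item $\chi(t)\to e^{-|t|^2/2}$ locally uniformly, by the central limit theorem.
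\item $|\chi(t)|\leq\exp(-c\operatorname{dist}(t,2\pi\sqrt aA^*)^2)$. This follows from the identity $|K^{-1}\sum_ke^{\ii s_k}|^2=1-4K^{-2}\sum_{k<l}\sin^2((s_k-s_l)/2)$.
\end{itemize}
Let $\mathcal S$ be a $1/L$-net of the shell $1-\eta\leq|u|/(2\pi\sqrt a|w_1|)\leq1+\eta$ in $\R^d$. It has polynomial size. Since $\limsup\Gamma<1$, we can choose $\eta$ so small that, by \eqref{eq:basic} and Lemma~\ref{lem:embed}(i),
\begin{equation}\label{eq:damp}
\tfrac12u^\top\Sigma u\leq(\tfrac12-\eta)L\qquad(u\in\mathcal S).
\end{equation}
We also require that the $\pm w_k$ are the only nonzero vectors of $A^*$ of length at most $(1+2\eta)|w_1|$. Define
\[
\hat\chi(u)=e^{u^\top\Sigma u/2}\,\frac1{|\mathcal I|}\sum_{i\in\mathcal I}e^{\ii u\cdot z_i}.
\]
We claim that
\begin{equation}\label{eq:chihat}
\max_{u\in\mathcal S}|\hat\chi(u)-\chi(M^\top u)|=o_\Prob(1).
\end{equation}
A centered variable $\vartheta$ with $|\vartheta|\leq\epsilon\leq1/2$ satisfies $\log\E e^{\ii\vartheta}=-\frac12(1+O(\epsilon))\E\vartheta^2$. The summands of $u\cdot\xi_i$ are $\tO(r^{-1/2})$. So, given labels with $\omega_i\leq L$, the conditional mean of $e^{\ii u\cdot\xi_i}$ is
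\[
\exp\big(-\tfrac12(1+\tO(r^{-1/2}))\,u^\top\Sigma u\big)=(1+o(1))\,e^{-u^\top\Sigma u/2}.
\]
The event $\omega_i>L$ is negligible, so $\E\hat\chi(u)=\chi(M^\top u)+o(1)$ uniformly. By Hoeffding's inequality, a union bound and \eqref{eq:damp}, all deviations from the mean are at most $m^{1/2-\eta}\cdot Lm^{-1/2}$ with probability $1-o(1)$. This proves \eqref{eq:chihat}.

If $K\nmid2r$, then $|\operatorname{Im}\zeta|\geq\sin(\pi/K)$. Put $F=\operatorname{Im}\hat\chi/\operatorname{Im}\zeta$. By \eqref{eq:chihat} and the three properties, uniformly on $\mathcal S$,
\[
F(u)=\sum_k\Big(e^{-|M^\top u-2\pi\sqrt aw_k|^2/2}-e^{-|M^\top u+2\pi\sqrt aw_k|^2/2}\Big)+o_\Prob(1).
\]
The positive peaks lie inside the shell, at $2\pi\sqrt a\,(Rw_k+o(1))$. So the greedy rule succeeds. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}
We write $\hat X=(\hat\Phi-a\one\one^\top)/\sqrt a$. Consistency means $\min_\Pi\|\hat X\Pi-X\|_F=o_\Prob(\sqrt m)$.

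\subsection{Case (i): bounded signal-to-noise ratio}
Pass to a subsequence with $\tau^2\geq cm$. The likelihood ratio of $\Bin(N,p)*\Bin(1,q)$ to $\Bin(N+1,p)$ at $k$ is $1-\Delta(\frac k{N+1}-p)/(p(1-p))$. So their $\chi^2$ divergence is $\Delta^2/((N+1)p(1-p))$. The same holds with $p$ and $q$ exchanged, and $\max\{p(1-p),q(1-q)\}\geq v$. By data processing and the triangle inequality, two laws of Lemma~\ref{lem:stat} with the same $N_1,N_2$ and with $|\theta|,|\theta'|\leq aL^2$ are at Hellinger distance at most $C|\theta-\theta'|/(r\tau)$.

Replace $x_1$ by an independent copy $x_1'$. With probability bounded below, $|x_1|\leq1$, $2\leq|x_1'|\leq3$, all $\omega_j\leq L$, and $\sum_j\omega_j^2\leq Cm$. On this event, entry $(1,j)$ contributes $\Hel^2\leq C\omega_j^2/\tau^2=o(1)$, and the sum over $j$ is bounded. So the two laws of $\Wc$ have TV bounded away from one. It follows that every estimator misses $|x_1|$ by at least $1/2$ with probability at least some $c>0$. The same $c$ works for every row. Row norms do not depend on $\Pi$, so this rules out consistency.

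\subsection{Case (ii): the sign}
If $K\mid2r$, the map $\phi\mapsto2a\one-\phi$ shows that $\Lambda=-\Lambda$. Hence $\mu_\circ$ is symmetric. By Lemma~\ref{lem:kl} and the triangle inequality, the laws of $x_i$ and $-x_i$ have $\Hel^2=O(1/r)$. Since $m=O(r)$,
\[
\sum_X\min\{\mu^{\otimes m}(X),\mu^{\otimes m}(-X)\}\geq c .
\]
By Lemma~\ref{lem:stat}, $X$ and $-X$ give the same law of $\Wc$. If $X^\top X/m=I_H+o(1)$, then for every $\Pi$,
\[
\|X\Pi+X\|_F^2/m=2d+2(\tr\Pi-1)+o(1)\geq2(K-2)+o(1).
\]
So no estimate is close to both $X$ and $-X$, and every estimator fails with probability at least $c/2-o(1)$.

\subsection{Case (iii): the rotation}
Let $Z$ be a symmetric $m\times m$ matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. It is the standard Gaussian vector for the inner product $\frac12\tr(SS')$ on symmetric matrices. We compare the coarse graph with
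\begin{equation}\label{eq:gauss}
Y^\circ=XX^\top+\tau_0Z .
\end{equation}
The first lemma simulates an edge count from a Gaussian observation with slightly less noise.

\begin{lemma}\label{lem:kernel}
Let $N_1,N_2\asymp r^2$ and $V=N_1p(1-p)+N_2q(1-q)\geq m$, and put $\kappa=V^{-1/2}$. Let $V_0\leq(1-\eta)V$ for a constant $\eta>0$. There is a Markov kernel $\mathcal K$ from $\R$ to $\Z$ such that, uniformly over $|\theta|\leq aL^2$ with $N_1+\theta$ and $N_2-\theta$ integers,
\[
\Hel^2\big(\mathcal K\,N(\Delta\theta,V_0),\;S(N_1,N_2,\theta)\big)=\tO(\kappa^3).
\]
\end{lemma}
\begin{proof}
Put $c_1=N_1p+N_2q$, $b=1-p-q$ and $c_3=N_1p(1-p)(1-2p)+N_2q(1-q)(1-2q)$. The target law has mean $c_1+\Delta\theta$, variance $V+b\Delta\theta$ and third cumulant $c_3+O(v|\theta|)$. Also $|b\Delta\theta|\leq Kv|\theta|=\tO(V/r)=\tO(\kappa V)$. By Lemma~\ref{lem:local}(a), the target has type
\[
\big(c_1+\Delta\theta,\ V,\ b\Delta\theta/V,\ c_3\kappa^3+\tO(\kappa^2)\big).
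\]
Let $\psi$ be the density of $N(0,V-V_0)$, and define the signed kernel
\[
\mathcal K_0(k\mid u)=\Big[\psi+\frac{bu}2\psi''-\Big(\frac{c_3}6-\frac{bV_0}2\Big)\psi'''\Big](k-c_1-u).
\]
Let $u\sim N(\Delta\theta,V_0)$, and let $\psi_V$ be the density of $N(0,V)$. Gaussian integration by parts gives
\begin{equation}\label{eq:mix}
\E\,\mathcal K_0(k\mid u)=\Big[\psi_V+\frac{b\Delta\theta}2\psi_V''-\frac{c_3}6\psi_V'''\Big](k-c_1-\Delta\theta).
\end{equation}
Let $\mathcal K(\cdot\mid u)$ be the normalized positive part of $\mathcal K_0(\cdot\mid u)$, defined arbitrarily if that part vanishes.

If $|u-\Delta\theta|\leq L\sqrt V$, then $bu/V=\tO(\kappa)$. So $\mathcal K_0(k\mid u)$ is positive for $|k-c_1-u|\leq L\sqrt V$, and its absolute mass elsewhere is negligible. By Poisson summation on $\Z$, its total mass is one up to a negligible error. Other values of $u$ contribute negligibly, since $\|\mathcal K_0(\cdot\mid u)\|_1\leq C(1+|bu|/V)$. Thus $\mathcal K\,N(\Delta\theta,V_0)$ is at negligible $\ell^1$ distance from \eqref{eq:mix}, and has type $(c_1+\Delta\theta,V,b\Delta\theta/V,c_3\kappa^3)$. Lemma~\ref{lem:local}(b) completes the proof.
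\end{proof}

The second lemma is the main step. Given a Markov kernel with input $X$, we write $\Prob_\nu$ for the joint law when the rows of $X$ are i.i.d.\ with law $\nu$.

\begin{lemma}\label{lem:erase}
Let $\tau_0=\tO(1)$ satisfy $2\pi^2a|w_1|^2\tau_0^2/m=\gamma_0L/2$ for a constant $\gamma_0>1$. There are $s\to0$ and a Markov kernel $X\mapsto(T,Y^\circ)$ with the following properties.
\begin{enumerate}
\item[(i)] Given $X$, the matrix $Y^\circ$ has the law \eqref{eq:gauss}, and $T=X+sG$, where $G$ has i.i.d.\ rows of law $\mathcal N$.
\item[(ii)] The laws of $(T,Y^\circ)$ under $\Prob_{\mu_\circ}$ and $\Prob_{\mathcal N}$ are at TV distance $o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $H$ with $\R^d$. Fix $\beta\in(0,1)$ with $\beta^2\gamma_0>1$, and then $\eta\in(0,1/4)$ with $\beta^2(1+2\eta)<1$. Put $s=\beta\tau_0/\sqrt m$.

\emph{Step 1: the coupling.} Let $\bar X=X/\sqrt m$ and $J=\bar X\bar X^\top$. Define a linear map into the symmetric matrices by
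\[
\mathcal LG=(I-J)G\bar X^\top+\bar XG^\top(I-J).
\]
Its adjoint is $\mathcal L^*S=(I-J)S\bar X$, so
\begin{equation}\label{eq:LL}
\mathcal L\mathcal L^*S=(I-J)^2SJ+JS(I-J)^2 .
\end{equation}
The eigenvalues of this operator have the form $(1-\alpha)^2\alpha'+\alpha(1-\alpha')^2$, where $\alpha,\alpha'$ are eigenvalues of $J$. Call $X$ \emph{regular} if $\|\bar X^\top\bar X-I\|\leq2\eta$. In that case $\|\mathcal L\mathcal L^*\|\leq1+2\eta$, and $\mathcal C=I-\beta^2\mathcal L\mathcal L^*\succeq cI$.

Take $G$ and $Z'$ standard Gaussian, independent of each other and of $X$. Set $Z=\beta\mathcal LG+\mathcal C^{1/2}Z'$ if $X$ is regular, and $Z=Z'$ otherwise. Given $X$, the matrix $Z$ is standard Gaussian. Defining $Y^\circ$ by \eqref{eq:gauss} and $T=X+sG$ gives (i).

Now condition on $(T,G)$, with $X=T-sG$ regular, and expand $TT^\top$. The terms $\beta(G\bar X^\top+\bar XG^\top)$ cancel. Hence $(Y^\circ-TT^\top)/\tau_0$ is Gaussian with covariance $\mathcal C$ and mean
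\begin{equation}\label{eq:mean}
\mathcal M=-\frac{\beta^2\tau_0}mGG^\top-\beta\bar X(E+E^\top)\bar X^\top,\qquad E=\bar X^\top G .
\end{equation}

\emph{Step 2: one row of $G$ has little effect.} Call $T$ \emph{good} if its rows satisfy $|t_i|\leq L$ and $\|T^\top T/m-I\|\leq\eta$. Fix a good $T$, and let $G$ range over the matrices with all $|g_i|\leq L$. Then $X$ is regular for large $m$. Let $\partial$ denote the derivative in a unit direction of one row $g_i$, with $T$ held fixed. In Frobenius norm,
\[
\bar X=O(1),\qquad\partial\bar X=\tO(m^{-1}),\qquad G,\,E=\tO(m^{1/2}),\qquad\partial E=\tO(m^{-1/2}),\qquad\partial^2E=\tO(m^{-1}),
\]
and $\partial^2\bar X$ and $\partial^3E$ vanish. The bound on $\partial E$ uses that row $i$ of $\bar X$ is $\tO(m^{-1/2})$. By \eqref{eq:mean}, $\|\partial^j\mathcal M\|_F=\tO(m^{-j/2})$ for $j=1,2,3$.

The Hilbert--Schmidt norm of $S\mapsto S_1SS_2$ is at most $\|S_1\|_F\|S_2\|_F$. In \eqref{eq:LL} we have $\|J\|_F=O(1)$ and $\|(I-J)^2\|_F=O(\sqrt m)$. For $j\geq1$, the $j$-th derivatives of both matrices are $\tO(m^{-j})$. Therefore $\|\partial^j\mathcal C\|_{\mathrm{HS}}=\tO(m^{1/2-j})=\tO(m^{-j/2})$.

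Let $\psi$ be the density of $N(\mathcal M,\mathcal C)$. It satisfies $\partial\psi=(-\langle\partial\mathcal M,\nabla\rangle+\frac12\langle\partial\mathcal C,\nabla^2\rangle)\psi$. So, for $j\leq3$, $\partial^j\psi$ is a sum of boundedly many terms $\langle\mathsf T,\nabla^k\psi\rangle$ with $k\leq6$ and $\|\mathsf T\|_{\mathrm{HS}}=\tO(m^{-j/2})$. In any dimension, Cauchy--Schwarz and the orthogonality of Hermite polynomials give
\[
\int|\langle\mathsf T,\nabla^k\psi\rangle|\leq\sqrt{k!}\,\|\mathcal C^{-1}\|^{k/2}\|\mathsf T\|_{\mathrm{HS}} .
\]
Hence, uniformly over events $\mathcal E$, the function $F(G)=\Prob(Y^\circ\in\mathcal E\mid T,G)$ satisfies
\begin{equation}\label{eq:deriv}
|\partial^jF|=\tO(m^{-j/2}),\qquad j=1,2,3 .
\end{equation}
By polarization, the same holds for mixed derivatives within one row.

\emph{Step 3: the law of $T$.} Put $\sigma^2=s^2/(1+s^2)$ and $t'=t/(1+s^2)$, so that
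\begin{equation}\label{eq:bayes}
\varphi_1(x)\varphi_s(t-x)=\varphi_{\sqrt{1+s^2}}(t)\,\varphi_\sigma(x-t').
\end{equation}
We have $2\pi^2\sigma^2a|w_1|^2=(\beta^2\gamma_0-o(1))L/2$. So, for polynomials of degree at most two, the error in Lemma~\ref{lem:poisson} is $O(\delta)$, where $\delta=m^{-1/2-\epsilon}$ for some constant $\epsilon>0$. Summing \eqref{eq:bayes} over $\Lambda$ shows that the densities of $t_i$ under the two priors have ratio $1+O(\delta)$ everywhere. The rows are independent and $m\delta^2\to0$. So the two laws of $T$ are at TV distance $o(1)$, and $T$ is good with probability $1-o(1)$ under both.

\emph{Step 4: the law of $Y^\circ$ given a good $T$.} Under either prior, the rows $g_i$ are independent given $T$. By \eqref{eq:bayes}, $x_i$ has density $\varphi_\sigma(\cdot-t_i')$ under $\Prob_{\mathcal N}$. Under $\Prob_{\mu_\circ}$ its law is this density restricted to $\Lambda$ and normalized. Write
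\[
g_i=s\,t_i'-(\sigma/s)\,y_i,\qquad y_i=(x_i-t_i')/\sigma ,
\]
where $s\,t_i'=o(1)$ and $\sigma/s\leq1$. By Lemma~\ref{lem:poisson}, the first and second moments of $g_i$ under the two laws differ by $O(\delta)$. The same lemma, at width $\sqrt2\sigma$, gives $\E[e^{|y_i|^2/4}\mid T]=O(1)$. So conditioning on $|g_i|\leq L$ changes the laws and these moments negligibly.

After this conditioning, exchange the two laws one row at a time. At each exchange, expand $F$ to second order around $g_i=0$. By \eqref{eq:deriv}, the total change in $\E F$ is at most
\[
m\big[\delta\,\tO(m^{-1/2})+\tO(m^{-3/2})\big]=o(1),
\]
uniformly in $\mathcal E$ and in good $T$. Together with Step 3, this proves (ii).
\end{proof}

\begin{proof}[Proof of case (iii)]
Fix constants $1<\gamma_0<\gamma<\liminf\Gamma$.

\emph{Reduction to $\Gamma=\gamma$.} Move $(p,q)$ along the segment toward $(1,0)$, where $\Gamma=0$, and stop at a point $(p',q')$ with $\Gamma=\gamma$. The affine map $\alpha$ with $\alpha(p')=p$ and $\alpha(q')=q$ has slope in $(0,1]$. Since $q'\leq q<p\leq p'$, both $\alpha(0)$ and $\alpha(1)$ lie in $[0,1]$. Replace each count of $k$ edges among $N$ pairs by a sample from $\Bin(k,\alpha(1))*\Bin(N-k,\alpha(0))$. This turns the coarse graph for $(p',q')$ into the one for $(p,q)$. So we may assume $\Gamma=\gamma$. Then \eqref{eq:basic} and $m=O(r)$ give
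\[
\tau^2\asymp mL/r=O(L),\qquad 1/\Delta=O(L),\qquad r^2v=a^2\Delta^2\tau^2\geq cm^2/L .
\]

\emph{Reduction to Gaussian noise.} Put $\tau_0^2=\tau^2\gamma_0/\gamma$. Apply Lemma~\ref{lem:kernel} to $a\Delta Y^\circ_{ij}$ for $i<j$, and to $a\Delta Y^\circ_{ii}/2$, with $N_1,N_2$ as in Lemma~\ref{lem:stat}. In both cases $V_0/V\to\gamma_0/\gamma<1$. When all $\omega_i\leq L$, the values of $\Hel^2$ sum to $m^2\tO(m^{-3})=o(1)$. So a consistent estimator based on $\Wc$ yields a consistent randomized estimator $\hat X(Y^\circ)$.

Suppose that such an estimator exists, and use the coupling of Lemma~\ref{lem:erase}. Since $s\to0$, there is $\epsilon_m\to0$ such that
\[
\mathcal E=\big\{\min_\Pi\|\hat X\Pi-T\|_F\leq\epsilon_m\sqrt m\big\}\quad\text{satisfies}\quad\Prob_\mu(\mathcal E)\to1 .
\]

\emph{Contradiction.} Under $\Prob_{\mathcal N}$, the pair $(X,Y^\circ)$ has the same law as $(XR,Y^\circ)$, where $R$ is an independent Haar orthogonal map of $H$. Fix $\hat X$ and $X$ with $X^\top X\succeq(m/2)I_H$. The maps $R$ with $\min_\Pi\|\hat X\Pi-XR\|_F=o(\sqrt m)$ lie in $K!$ sets of diameter $o(1)$. These have Haar measure $o(1)$, because $d\geq2$. Since $\|T-X\|_F=o_\Prob(\sqrt m)$, we get $\Prob_{\mathcal N}(\mathcal E)\to0$. By Lemma~\ref{lem:erase}(ii), $\Prob_{\mu_\circ}(\mathcal E)\to0$. Finally, Lemma~\ref{lem:kl} gives $\KL(\Prob_\mu\|\Prob_{\mu_\circ})=O(m/r)=O(1)$, and so
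\[
\Prob_\mu(\mathcal E)\leq\frac{\KL(\Prob_\mu\|\Prob_{\mu_\circ})+\log2}{\log(1/\Prob_{\mu_\circ}(\mathcal E))}\to0 .\qedhere
\]
\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Corollary~\ref{cor:dense}}
Here $\lambda\asymp m$ and $\Gamma=(r/r_*)^2\log n/(2\log m)$. If $r\leq(1-\varepsilon)r_*$, then $2\log m\geq(1-o(1))\log n$, so $\limsup\Gamma<1$. If $r\geq(1+\varepsilon)r_*$, then $r/m\to\infty$ and eventually $2\log m\leq\log n$, so $\liminf\Gamma>1$. Also $r/m=r^2/n$. Apply Theorem~\ref{thm:main}, along a subsequence if needed. \qed

\subsection{Proof of Remark~\ref{rem:plurality}}
The gap between the two largest coordinates of $x_i$ has a limit law with no atom at zero. So a consistent estimator finds the largest coordinate of all but $o_\Prob(m)$ rows. Conversely, given such an assignment, average the $z_i$ of Lemma~\ref{lem:embed} over the c-nodes assigned to community $k$. By part (iii) of that lemma, Cauchy--Schwarz and the law of large numbers, the average is $R\,\E[g\mid\arg\max_lg_l=k]+o_\Prob(1)$ with $g\sim\mathcal N$. By symmetry the main term is a fixed positive multiple of $Rw_k$. This suffices, as shown in Sec.~\ref{app:embed}. \qed

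\subsection{Proof of Theorem~\ref{thm:test}}
In both models the positions $y_u$ are i.i.d., centered and isotropic on $H$, with $|y_u|^2=d$. Summing over the nodes of c-node $i$, put
\[
x_i=r^{-1/2}\sum_uy_u,\qquad E_i=r^{-1/2}\sum_u(y_uy_u^\top-I_H),\qquad\omega_i=1+|x_i|+\|E_i\|_F .
\]
In the SSBM this is the same $x_i$ as before. The new $\omega_i$ again has bounded moments and exceeds $L$ with negligible probability. Since $\tr E_i=0$, the sum of $(y_u\cdot y_{u'})^2$ over $u$ in c-node $i$ and $u'$ in c-node $j$ is $r^2d+r\tr(E_iE_j)$. Also $v=\bar p(1-\bar p)-d\Delta^2/K^2$. By \eqref{eq:link}, given the positions,
\begin{equation}\label{eq:geo}
\begin{array}{lll}
\Wc_{ij}\ (i<j) & \text{has mean } r^2\bar p+a\Delta\,x_i\cdot x_j & \text{and variance } r^2v+O(r\omega_i\omega_j),\\[2pt]
\Wc_{ii}/2 & \text{has mean } \binom r2\bar p+\frac{a\Delta}2(|x_i|^2-d) & \text{and variance } r^2v/2+O(r\omega_i^2).
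\end{array}
\end{equation}

\emph{Below the threshold.} We have $\limsup\Gamma<1$. The proofs of Lemma~\ref{lem:embed} and \eqref{eq:chihat} use only the independence of the c-nodes and edges, the isotropy of $x_i$, the bounds on $\omega_i$, and \eqref{eq:geo}. So they hold in both models, with $\chi$ the characteristic function of $x_i$. In the SSBM, $\max_{\mathcal S}|\hat\chi|\to1$ in probability. In the geometric model, $\chi(t)=(\E e^{\ii t\cdot y/\sqrt r})^r$. The characteristic function of the uniform law on a sphere in dimension $d\geq2$ has modulus less than one away from the origin. Since $|M^\top u|\asymp\sqrt r$ on $\mathcal S$, we get $\max_{\mathcal S}|\hat\chi|\to0$ in probability. The test compares this maximum with $1/2$.

\emph{Above the threshold.} We have $\liminf\Gamma>1$ and $r/m\to\infty$. In the means in \eqref{eq:geo}, replace $XX^\top$ by $XX^\top+\tau Z$ and round to the nearest integer. By Lemma~\ref{lem:local}, when all $\omega_i\leq L$, the resulting entries and those of the coarse graph have values of $\Hel^2$ that sum to at most
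\[
Cr^{-2}\Big(\sum_i\omega_i^2\Big)^2+\tO(m^2r^{-3})=o_\Prob(1).
\]
This holds in both models, with the same rounding map. It remains to show that in both, the law of $XX^\top+\tau Z$ is within $o(1)$ in TV of its law for Gaussian $X$.

For the SSBM, Lemma~\ref{lem:kl} and Pinsker's inequality let us replace $\mu$ by $\mu_\circ$. Apply Lemma~\ref{lem:erase} with a constant $\gamma_0\in(1,\liminf\Gamma)$ and $\tau_0^2=\tau^2\gamma_0/\Gamma$. Then add independent noise to raise $\tau_0$ to $\tau$.

For the geometric model, $y_u$ is bounded, its third moments vanish, and $y_1+y_2$ has a density. Under these conditions the Edgeworth expansion in total variation \citep[Thm.~19.5]{br1976} shows that the law of $x_i$ is within $O(1/r)$ of $\mathcal N$. Over $m$ rows the distance is $O(m/r)=o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
In this proof put $\xi_i=\phi_i-r\rho$ and $Y_{ij}=(\Wc_{ij}-r^2\rho^\top Q\rho)/r$ for all $i,j$. Then
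\begin{equation}\label{eq:gen}
Y_{ij}=h\cdot\xi_i+h\cdot\xi_j+\xi_i^\top Q\xi_j/r+N_{ij}.
\end{equation}
Given $\Phi$, the $N_{ij}$, $i\leq j$, are independent and $O(1)$-subgaussian by Hoeffding's lemma. They are centered for $i\neq j$, and have mean $O(1)$ for $i=j$. With probability $1-o(1)$, uniformly in $i$,
\[
|\xi_i|=\tO(\sqrt r),\qquad\Big|\frac1m\sum_j\xi_j\Big|=\tO(\sqrt{r/m}),\qquad\frac1{mr}\sum_j\xi_j\xi_j^\top=\Omega+\tO(m^{-1/2}).
\]

(a) All bounds below hold uniformly with probability $1-o(1)$. Let $\bar Y_i$ be the mean of row $i$, and $\bar Y$ the mean of all entries. Averaging \eqref{eq:gen} gives
\[
y_i^{(0)}:=\bar Y_i-\bar Y/2=h\cdot\xi_i+\tO(m^{-1/2}).
\]
Hence $Y'_{ij}:=Y_{ij}-y_i^{(0)}-y_j^{(0)}$ equals $\xi_i^\top Q\xi_j/r+N_{ij}+\tO(m^{-1/2})$, which is $\tO(1)$. Define $y_i^{(l+1)}=m^{-1}\sum_jY'_{ij}y_j^{(l)}$. We claim that
\[
y_i^{(l)}=h_l\cdot\xi_i+\tO(\sqrt{r/m}),\qquad0\leq l\leq K-2 .
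\]
This holds for $l=0$. If it holds for $l$, then
\[
y_i^{(l+1)}=\xi_i^\top Q\Big(\frac1{mr}\sum_j\xi_j\xi_j^\top\Big)h_l+\frac1m\sum_jN_{ij}\,h_l\cdot\xi_j+\tO(\sqrt{r/m}).
\]
The first term is $h_{l+1}\cdot\xi_i+\tO(\sqrt{r/m})$. The second is $\tO(\sqrt{r/m})$ by the subgaussian bound given $\Phi$. This proves the claim.

By nondegeneracy, there is a unique $\hat\xi_i$ with $\one\cdot\hat\xi_i=0$ and $h_l\cdot\hat\xi_i=y_i^{(l)}$ for $0\leq l\leq K-2$. It satisfies $|\hat\xi_i-\xi_i|=\tO(\sqrt{r/m})$ and $|h\cdot(\hat\xi_i-\xi_i)|=\tO(m^{-1/2})$. Thus $\|\hat\xi_i-\xi_i\|_*=\tO(1)$, which is less than $\sqrt D/2$ if $C_0$ is large. Distinct profiles differ by a nonzero vector of $A$. So $\phi_i$ is the profile nearest to $r\rho+\hat\xi_i$ in the norm $\|\cdot\|_*$. It is found by checking at most $(r+1)^{K-1}$ candidates.

(b) Pass to a subsequence with $D=O(1)$, and let $z$ attain the minimum. Then $|z|^2=O(r/m)$, so $m=O(r)$ and $|z|=o(\sqrt r)$. Let $\Phi'$ be $\Phi$ with $\phi_1$ replaced by $\phi_1+z$. By the local limit theorem for the multinomial law, $\sum_\Phi\min\{\Prob(\Phi),\Prob(\Phi')\}\to1$.

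Only the entries $(1,j)$ of $\Wc$ change their law; on the diagonal we consider $\Wc_{11}/2$. Their variances are of order $r^2$ and change by $O(r|z|)$. Their means change by $r\,h\cdot z+O(|z|(|\xi_j|+\sqrt r))$. By Lemma~\ref{lem:local}, each of these laws is within $O(r^{-2})$ in $\Hel^2$ of a rounded normal law with the same mean and variance parameters. Comparing the normal laws, entry $(1,j)$ contributes
\[
\Hel^2\leq C\Big(\frac1{r^2}+(h\cdot z)^2+\frac{|z|^2}r\Big(1+\frac{|\xi_j|^2}r\Big)\Big).
\]
With probability $1-o(1)$, these terms are uniformly $o(1)$ and their sum is $O(1+D)=O(1)$. So the laws of $\Wc$ under $\Phi$ and $\Phi'$ have TV bounded away from one. With probability $1-o(1)$, the columns of $\Phi$ remain distinct after the first row is deleted, so $\Phi'$ is not a relabelling of $\Phi$. Hence every estimator errs with probability bounded below. \qed

\subsection{Proof of Corollary~\ref{cor:general}}
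(a) The lattice $A$ has rank $d$. For $N\geq1$, the pigeonhole principle gives a nonzero $z\in A$ with $|z|\leq CN$ and $|h\cdot z|\leq CN^{-(d-1)}$. Taking $N=r^{1/(2d)}$ yields
\[
D\leq Cm\,r^{-(d-1)/d}=Cn\,r^{-1/\alpha_K}.
\]
So Theorem~\ref{thm:general}(b) applies when $r\geq\varepsilon n^{\alpha_K}$.

For the other direction, fix $\delta>0$. The set of $h\in[0,1]^K$ with $|h\cdot z|\leq|z|^{-(d-1)-\delta}$ has measure $O(|z|^{-d-\delta})$, which is summable over $z\in A\setminus\{0\}$. By the Borel--Cantelli lemma, almost every $h$ satisfies $|h\cdot z|\geq c|z|^{-(d-1)-\delta}$ for all such $z$, with $c=c(h,\delta)>0$. The linear map $Q\mapsto Q\rho$ from symmetric matrices to $\R^K$ is onto, so this holds for almost every $Q$. Treating $|z|\leq r^{1/(2d)}$ and $|z|>r^{1/(2d)}$ separately gives $D\geq cn\,r^{-1/\alpha_K-\delta}$. For $r\leq n^{\alpha_K-\varepsilon}$ and a small rational $\delta$, this is at least a positive power of $n$.

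It remains to check that almost every $Q$ is nondegenerate. The determinant of $(\one,h_0,\dots,h_{K-2})$ is a polynomial in $Q$, so one symmetric matrix at which it is nonzero suffices. Take $Q=\operatorname{diag}(t_k/\rho_k)$ with distinct $t_k$. Then $h_0=t$ and $(Q\Omega u)_k=t_k(u_k-\rho\cdot u)$. By induction, $h_l$ is a monic polynomial of degree $l+1$ applied to each coordinate of $t$. The determinant is therefore a nonzero Vandermonde determinant.

(b) If $h$ is rational, then $h\cdot z=0$ for some fixed nonzero $z\in A$, because $d\geq2$. So $D=O(m/r)=O(n/r^2)$. For every $h$ we have $D\geq2m/r=2n/r^2$. Apply Theorem~\ref{thm:general}. \qed

\end{document}
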